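# One Patch for Every Game: Synthesising Updates of Multi-Agent Systems from Their Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

The Logic for ATL Model Building (LAMB) modifies a concurrent game model by substituting truth values, redirecting transitions and adding states. We ask whether a system can be repaired when only its specification is known: is there one sequence of updates, of any length, that turns *every* model of a precondition into a model of a goal? We work with finite models, fixed sets of agents and of at least two actions, and fresh names for auxiliary states. We prove that the problem is 3EXPTIME-complete, and 2EXPTIME-complete for goals without substitutions. A solution can be constructed within these bounds, and it may need triply, respectively doubly, exponentially many new states. In the same setting we settle the satisfiability problem for LAMB, which is 2EXPTIME-complete, and EXPTIME-complete without substitutions.

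## 1 Introduction

Whoever changes the rules of a multi-agent system (MAS) often lacks a model of it. A regulator issues one amendment for many institutions, and a vendor ships one patch to many installations. Each knows a few named states and some guarantees that the systems satisfy, and the same modification has to work everywhere.

Galimullin, Gladyshev, Mittelmann and Motamed [9] introduced LAMB, an extension of ATL [2] with nominals and model updates. They study the existence of a bounded repair for one given model, and leave constructive synthesis and satisfiability open. An update of LAMB, however, is a piece of syntax that can be run on any model. This suggests the question of *uniform synthesis*: given $\varphi$ and $\psi$, is there a single update sequence that establishes $\psi$ in all models of $\varphi$?

Neither the models nor the sequences are bounded in size. Moreover, a sequence can inspect the model, since its substitutions evaluate arbitrary formulas. It can adapt valuations to what it finds, but it cannot adapt transitions to those valuations. This asymmetry drives both our algorithm and our lower bounds.

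Conceptually, we extend synthesis in LAMB from known to unknown systems. Technically, we obtain the following classification. It holds for finite models, fixed agents and actions (at least two actions), and fresh auxiliary names.

| Language of the goal | Uniform synthesis | New states needed, worst case | Satisfiability |
|---|---|---|---|
| HATL, ALAMB, substitution-free LAMB | 2EXPTIME-complete | doubly exponential | EXPTIME-complete |
| SLAMB, LAMB | 3EXPTIME-complete | triply exponential | 2EXPTIME-complete |

The upper bounds for synthesis allow any LAMB precondition. The lower bounds hold for the precondition $\top$ and goals with four nominals.

## 2 Patching an Unknown System

### 2.1 Models and Updates

Fix finite sets $Agt\neq\emptyset$ and $Act$ with $|Act|\ge2$, and let $D=Act^{Agt}$ be the set of action profiles. A *concurrent game model* (CGM) $M=\langle S,\tau,L\rangle$ has a finite set of states, a transition function $\tau:S\times D\to S$, and a valuation of propositions and nominals. Each nominal names at most one state, and each state has a name. A nominal that names nothing is *unused*. The *frame* of $M$ is $M$ without its propositions.

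LAMB has the grammar

$$\chi::=p\mid\alpha\mid @_\alpha\chi\mid\neg\chi\mid\chi\wedge\chi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\chi\mid\langle\!\langle C\rangle\!\rangle\chi\,\mathsf U\,\chi\mid\langle\!\langle C\rangle\!\rangle\chi\,\mathsf R\,\chi\mid[\pi]\chi .$$

The formula $@_\alpha\chi$ says that $\alpha$ names a state satisfying $\chi$. An update $\pi$ has one of three forms.

- The *substitution* $p_\alpha:=\chi$ gives $p$, at $\alpha$, the value that $\chi$ has at the current state. It does nothing if $\alpha$ is unused.
- The *arrow* $\alpha\xrightarrow{a}\beta$ redirects the $a$-transition of $\alpha$ to $\beta$. It does nothing if $\alpha$ or $\beta$ is unused.
- The *creation* $\mathsf{new}(\alpha)$ adds a state named $\alpha$, with self-loops and no true propositions. It does nothing if $\alpha$ is in use.

HATL has no updates, SLAMB has only substitutions, and ALAMB has only arrows.

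Let $Pre_C(X)$ be the set of states from which $C$ can force the next state into $X$. If the arguments have extensions $X_1,X_2$, then Until is the least fixed point of $X\mapsto X_2\cup(X_1\cap Pre_C(X))$. Release, as defined in [9], is the greatest fixed point of $X\mapsto X_1\cup(X_2\cap Pre_C(X))$. For the other common reading of Release, replace $X_1$ by $X_1\cap X_2$ below. We write $\mathsf E$ for $\langle\!\langle Agt\rangle\!\rangle$ and $\mathsf A$ for $\langle\!\langle\emptyset\rangle\!\rangle$, and use the abbreviations of CTL.

A *$D$-graph* is like a CGM, except that nominals are ordinary propositions. We use the following standard result.

**Fact 2.1.** *Given an ATL formula with $r$ distinct subformulas, one can decide in time $2^{r^{O(1)}}$ whether it holds at a node of some $D$-graph, and if so construct one.*

Indeed, $\langle\!\langle C\rangle\!\rangle\mathsf X$ is a positive Boolean combination of moves in the directions $D$. The formula therefore gives a weak alternating tree automaton with $O(r)$ states. This has an equivalent Büchi automaton of exponential size [14], whose emptiness test takes polynomial time and yields a regular tree [17].

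### 2.2 Uniform Synthesis

**Definition 2.2.** A *patch* is a finite sequence of updates. Given a precondition $\varphi$ and a goal $\psi$, a nominal is *public* if it occurs in $\varphi$ or $\psi$. The other nominals occurring in a patch are *private*. A patch $\pi$ *solves* $(\varphi,\psi)$ if
$$M_s\models\varphi\to[\pi]\psi$$
for every pointed CGM $M_s$ in which the private nominals of $\pi$ are unused. *Uniform synthesis* asks whether a solution exists.

The condition on private nominals lets a patch choose fresh names. Nothing is assumed about public nominals: they may be unused or name the same state.

**Example 2.3.** Suppose we only know that $C$ can reach a checkpoint, so $\varphi=\langle\!\langle C\rangle\!\rangle\mathsf F\alpha$. The checkpoint should be followed by a fine exactly when the initial state is flagged:
$$\psi=\varphi\wedge(\mathit{flag}\to@_\alpha\mathsf{AX}\,\mathit{fine})\wedge(\neg \mathit{flag}\to@_\alpha\mathsf{AX}\neg\mathit{fine}).$$
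A solution is $\mathsf{new}(\gamma);\ \mathit{fine}_\gamma:=\mathit{flag}$, followed by $\alpha\xrightarrow{a}\gamma$ for all $a\in D$.

**Example 2.4.** Let $\varphi=\neg\alpha\wedge@_\alpha\top$ and $\psi=(p\leftrightarrow@_\alpha\mathsf{AX}\alpha)$. Each model can be repaired by sending all transitions of $\alpha$ either to $\alpha$ or to a new state. Yet there is no solution. Given a patch, take two models of $\varphi$ that differ only in $p$ at a current state that the patch does not name. The updated models have the same frame and still disagree on $p$, so one of them falsifies $\psi$.

## 3 Cutting a Model at Its Named States

We first show that a formula examines the transitions leaving the named states through independent ATL tests. Fix finite sets $N$ of nominals and $P$ of propositions.

A state is *public* if it has a name in $N$, and *interior* otherwise. The interior states are defined by $\iota=\bigwedge_{\alpha\in N}\neg\alpha$. We identify a public state $k$ with its set of names in $N$, and choose $\alpha_k\in k$. The family $\nu$ of these sets is the *pattern* of the model. The *ports* of $\nu$ are a symbol $\bullet$ and the pairs $(k,a)\in\nu\times D$. In $M_s$ they point at $s$ and $\tau(k,a)$, respectively.

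The *view* from a state is its unfolding, with each branch cut at its first public state. Interior nodes keep their valuation of $P$, and leaves keep only their names in $N$. Views in $D$-graphs are defined in the same way.

**Definition 3.1.** *Probes* are given by
$$\theta::=\top\mid\alpha\mid\iota\wedge p\mid\neg\theta\mid\theta\wedge\theta\mid\iota\wedge\langle\!\langle C\rangle\!\rangle\mathsf X\theta\mid\langle\!\langle C\rangle\!\rangle(\iota\wedge\theta)\,\mathsf U\,\theta\mid\langle\!\langle C\rangle\!\rangle\theta\,\mathsf R\,(\iota\wedge\theta),$$
where $\alpha\in N$ and $p\in P$. A *certificate* consists of a pattern $\nu$, a valuation $v$ of $P$ on $\nu$, and a probe $\theta_e$ for each port $e$. A pointed model *meets* it if it has pattern $\nu$, its public states have valuation $v$, and each $\theta_e$ holds at the state to which $e$ points.

By induction, the truth of a probe depends only on the view. We store probes with shared subformulas and measure them accordingly.

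**Lemma 3.2.** *Let $\chi$ be a LAMB formula over $N,P$, and let $|\chi|,|N|,|P|\le n$. Put $m=n$ if $\chi$ is substitution-free, and $m=2^n$ otherwise. In time $2^{m^{O(1)}}$ one can compute a set $Cert(\chi)$ of certificates of size $m^{O(1)}$ such that $M_s\models\chi$ iff $M_s$ meets one of them.*

*Proof.* We give a procedure that knows $\nu$ and $v$, and otherwise accesses $M_s$ only through queries "does the probe $\theta$ hold at port $e$?".

Updates in $\chi$ do not touch the set $I$ of interior states of $M$. Their accumulated effect is a *configuration* $g$. It lists the current set $K\supseteq\nu$ of public states, their valuation, and the targets of all transitions that have been overwritten or belong to created states. Write $M^g$ for the resulting model.

A pair $(\theta,Z)$ with $Z\subseteq K$ *represents* the set $X=\{t\in I: M_t\models\theta\}\cup Z$. In $M$, the set $X\cap S$ is defined by the probe
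$$\theta/Z=(\iota\wedge\theta)\vee\bigvee_{k\in Z\cap\nu}\alpha_k .$$
We compute recursively a pair representing the extension of a formula in $M^g$.

*Atoms, Booleans and $@$.* For $p$ and $\alpha$, take the probes $\iota\wedge p$ and $\bot$, and read $Z$ off $g$. Boolean operations act componentwise. For $@_\alpha\eta$, return $(\top,K)$ if the set $Z$ computed for $\eta$ contains a state named $\alpha$, and $(\bot,\emptyset)$ otherwise.

*Next.* Let $(\theta,Z)$ represent $X$. On $I$, the set $Pre_C(X)$ is defined by $\iota\wedge\langle\!\langle C\rangle\!\rangle\mathsf X(\theta/Z)$. To compute it on $K$, we need to know which successors of each $k\in K$ lie in $X$. Each successor is either listed in $g$, or is tested by querying $\theta/Z$ at $(k,a)$.

*Until.* Let the arguments have extensions $X_1,X_2$ and probes $\theta_1,\theta_2$. Let $F(X)=X_2\cup(X_1\cap Pre_C(X))$ have least fixed point $Y$. For $Z\subseteq K$, the pair
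$$\big(\langle\!\langle C\rangle\!\rangle(\iota\wedge\theta_1)\,\mathsf U\,(\theta_2/Z),\ Z\big)$$
represents the least set $X_Z$ with $X_Z\cap K=Z$ and $F(X_Z)\cap I\subseteq X_Z$.

Starting from $\emptyset$, apply $Z\mapsto F(X_Z)\cap K$ exactly $|N|$ times, using queries as for Next. This map is monotone and $|K|\le|N|$, so the final $Z$ is a fixed point. Thus $F(X_Z)\subseteq X_Z$, and $Y\subseteq X_Z$. Conversely, $Z\subseteq Y$ implies $X_Z\subseteq X_{Y\cap K}\subseteq Y$, and hence $F(X_Z)\subseteq Y$. By induction every iterate lies in $Y$, so the final $X_Z$ equals $Y$.

*Release.* This case is dual. Use $\langle\!\langle C\rangle\!\rangle(\theta_1/Z)\,\mathsf R\,(\iota\wedge\theta_2)$ and iterate downwards from $K$.

*Updates.* For an arrow or a creation, change $g$, recurse, and intersect the returned $Z$ with $K$. For $[p_\alpha:=\eta]\eta'$, evaluate $\eta$ in $g$, and evaluate $\eta'$ in the two configurations obtained by writing true and false. Combine the results by the Boolean operation "if $\eta$ then the first, else the second".

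Finally, query $\theta/Z$ at $\bullet$ for the pair computed for $\chi$ in the initial configuration. Only substitutions evaluate a subformula twice, so there are at most $m$ recursive calls. Each adds $n^{O(1)}$ subformulas and queries.

Run this procedure on all $\nu$, all $v$ and all sequences of answers. Each accepting run gives a certificate: $\theta_e$ is the conjunction of the probes queried at $e$, each negated if the answer was no. ∎

A probe is *$\nu$-satisfiable* if it holds in a $D$-graph where the set of nominals at each node is empty or belongs to $\nu$. Fact 2.1 decides this, since the side condition is an $\mathsf{AG}$-formula.

**Lemma 3.3.**

1. *A certificate with pattern $\nu$ is met by some pointed CGM iff each of its probes is $\nu$-satisfiable.*
2. *On models with pattern $\nu$, the statement "$\theta$ holds at port $e$" is expressible in ALAMB.*

*Proof.* (1) Necessity is immediate. For sufficiency, take disjoint witnessing graphs, one per port. Replace all nodes with names $k$ by one public state $k$ with valuation $v(k)$. Point each port at the image of its witnessing node, and give the interior states names outside $N$. The view at each port is preserved.

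(2) For $\bullet$, use $\theta$. For $(k,a)$, apply $\alpha_k\xrightarrow{b}\alpha_k$ for all $b\ne a$ and then evaluate
$$@_{\alpha_k}\big(\mathsf{EX}\theta\wedge(\theta\to\mathsf{AX}\theta)\big).$$
These updates change no view, and leave $k$ with exactly the successors $k$ and $\tau(k,a)$. Whether or not $\theta$ holds at $k$, the formula is true iff $\theta$ holds at $\tau(k,a)$. ∎

## 4 Synthesis

Let $N$ and $P$ be the nominals and propositions of $\varphi$ and $\psi$.

### 4.1 The Shape of a Patch

A patch can be arbitrarily long, but its effect on the transitions of public states has a short description. Some care is needed because an arrow may be executed under one pattern and skipped under another.

**Definition 4.1.** A *header* $h$ is a repetition-free sequence of instructions $\mathsf{new}(\beta)$, $\alpha\xrightarrow{a}\beta$ and $\alpha\xrightarrow{a}*$, with $\alpha,\beta\in N$. Instructions of the last kind are *entries*.

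Let $h$ create $\beta_1,\dots,\beta_r$, in this order. An *exit list* is a sequence of pairs $(\beta,j)\in N\times\{0,\dots,r\}$ with distinct first components and nondecreasing second components. A *body* is a finite rooted graph with one successor per node and profile, whose nodes are labelled by exit lists. Its root has the empty list $\varepsilon$.

Run $h$ on a model with pattern $\nu$, treating $*$ as an existing interior state. The resulting pattern $\nu^h$ depends only on $\nu$ and $h$. So does the classification of its ports into three kinds.

- A port is *kept* if it is $\bullet$, or a port of $\nu$ that is never overwritten.
- It is *closed at* $k\in\nu^h$ if its last write points at $k$. The initial self-loops of a created state count as writes.
- It is *assigned* to the entry $i$ if its last write is made by $i$.

A pair $(\beta,j)$ is *active* under $\nu$ if $\beta\in\bigcup\nu\cup\{\beta_1,\dots,\beta_j\}$. Let $out(\ell,\nu)$ be the member of $\nu^h$ containing the nominal of the last active pair of $\ell$, or $\emptyset$ if no pair is active. For a body $B$, let $B[\nu]$ give each node labelled $\ell$ the names $out(\ell,\nu)$.

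A patch *has shape* $(h,(B_i))$, with one body per entry, if the following holds for every $M_s$ in which its private nominals are unused. If $M$ has pattern $\nu$, then the updated model has pattern $\nu^h$, and:

- (i) the view at each kept port is unchanged;
- (ii) each port closed at $k$ points at $k$;
- (iii) the view at a port assigned to $i$ is the view from the root of $B_i[\nu]$, under some valuation of $P$.

**Lemma 4.2.** *Every patch has a shape. Conversely, every $(h,(B_i))$ is the shape of a substitution-free patch of polynomial size, in which each body node has its own private state supplying its valuation in (iii).*

*Proof.* No patch can modify an interior state of $M$ or change the public names of an old state. This gives (i). The remaining conditions concern only the updated frame, so we may delete all substitutions. The following steps also preserve that frame.

1. Delete repeated creations, and arrows mentioning a private nominal that has not yet been created. Move private creations to the front. Follow them by $\gamma\xrightarrow{a}\gamma$ for each created private $\gamma$ and each $a$.
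2. Delete $x\xrightarrow{a}y$ whenever there is a later $x\xrightarrow{a}y'$ with $y'=y$ or $y'$ private. If the earlier arrow is executed, then the later one is executed and overwrites it.

Let $h$ consist of the remaining public creations and arrows with public source, with private targets replaced by $*$. It is repetition-free and satisfies (ii). Let $\gamma_i$ be the private target of entry $i$.

For private $\gamma$, the remaining arrows with source $\gamma$ and profile $a$ are one arrow to a private state $\delta(\gamma,a)$, followed by arrows to distinct public nominals. Record each of the latter together with the number of public creations preceding it. This gives an exit list $\ell(\gamma,a)$. Under $\nu$, the final $a$-successor of $\gamma$ is $out(\ell(\gamma,a),\nu)$ if that is nonempty, and $\delta(\gamma,a)$ otherwise.

Let $B_i$ have nodes $(\gamma,\ell)$, labelled $\ell$, and root $(\gamma_i,\varepsilon)$. The $a$-successor of $(\gamma,\ell)$ is $(\delta(\gamma,a),\ell(\gamma,a))$. Giving $(\gamma,\ell)$ the final valuation of $\gamma$ proves (iii).

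For the converse, first create disjoint private copies of the bodies, with their transitions. Then run $h$, replacing $*$ in entry $i$ by the root of $B_i$. For each node $b$, profile $a$ and pair $(\beta,j)$ in the label of the $a$-successor of $b$, insert $b\xrightarrow{a}\beta$. Place it at a point preceded by exactly $j$ creations of $h$, respecting the order of the list. This arrow is executed exactly when the pair is active, which gives (iii). ∎

### 4.2 Plans

A plan records one way of making the goal true.

**Definition 4.3.** A *plan* for $h$ is a pair $u=(\nu,c)$ with $c=(\nu^h,v,(\theta_e))\in Cert(\psi)$, such that for every port $e$ closed at $k$, the probe $\theta_e$ is true at a node with names $k$. A pointed model *admits* $u$ if it has pattern $\nu$ and satisfies $\theta_e$ at every kept port $e$.

Different plans must share the bodies but may use different valuations. Introduce a proposition $q_\ell$ for each exit list, and a copy $p^u$ of each $p\in P$ for each plan $u=(\nu,c)$. Obtain $\theta^u$ from a probe $\theta$ by replacing $p$ with $p^u$, and $\alpha$ with $\bigvee\{q_\ell:\alpha\in out(\ell,\nu)\}$.

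For a set $\Pi$ of plans and an entry $i$, put
$$\Gamma_i(\Pi)=q_\varepsilon\wedge\mathsf{AG}(\text{exactly one }q_\ell\text{ holds})\wedge\bigwedge_{u,e}\theta_e^u .$$
Here $u=(\nu,c)$ ranges over $\Pi$, $e$ ranges over the ports assigned to $i$ under $\nu$, and $\theta_e$ is taken from $c$. A rooted model of $\Gamma_i(\Pi)$ is thus a body $B$ with one valuation per plan, under which the required probe holds at the root of $B[\nu]$.

**Proposition 4.4.** *$(\varphi,\psi)$ has a solution iff there are a header $h$ and a set $\Pi$ of plans for $h$ such that*

- *(a) every pointed model of $\varphi$ admits a plan in $\Pi$, and*
- *(b) $\Gamma_i(\Pi)$ is satisfiable for every entry $i$ of $h$.*

*Proof.* Let $\pi$ be a solution, of shape $(h,(B_i))$. Take $M_s\models\varphi$ with pattern $\nu$. Rename its nominals outside $N$ so that the private nominals of $\pi$ are unused. This affects neither $\varphi$ nor the plans admitted.

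The updated model meets some $c\in Cert(\psi)$. By (ii), $(\nu,c)$ is a plan, and by (i), $M_s$ admits it. Let $\Pi$ consist of all plans obtained in this way, so that (a) holds. For each $u\in\Pi$, choose one model that produced it, and interpret the propositions $p^u$ on $B_i$ by the valuation from (iii). This gives (b).

Conversely, assume (a) and (b), and take the bodies and valuations supplied by (b). The pattern of a model is definable using the formulas $@_\alpha\beta$. So, by Lemma 3.3(2), admitting $u$ is expressed by a formula $adm_u$. Order $\Pi$, and take a private nominal $\omega$ and propositions $f_u\notin P$. The patch has three phases.

1. *Read.* Execute $\mathsf{new}(\omega)$ and, for each $u\in\Pi$,
$$(f_u)_\omega:=adm_u\wedge\bigwedge_{u'<u}\neg adm_{u'}.$$
2. *Build.* Run the patch of shape $(h,(B_i))$ from Lemma 4.2.
3. *Write.* For each $p\in P$ and each public nominal or body node $x$, execute
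$$p_x:=\bigvee\{@_\omega f_u: u\text{ makes }p\text{ true at }x\}.$$
A plan prescribes values at public states through the valuation $v$ of its certificate, and at body nodes through the propositions $p^u$.

The first phase changes neither the pattern nor the view at any port. On a model of $\varphi$ it therefore sets exactly one flag $f_u$, for an admitted plan $u=(\nu,c)$.

The final model has the pattern and public valuation of $c$. The probes of $c$ hold at kept ports because $u$ is admitted, at closed ports because $u$ is a plan, and at assigned ports by (b). Hence the model meets $c$ and satisfies $\psi$. ∎

### 4.3 The Algorithm

The algorithm enumerates all pairs $(h,\Pi)$ and tests (a) and (b). If both hold, it outputs the patch just constructed.

Let $n=|\varphi|+|\psi|$. Put $m=n$ if $\psi$ is substitution-free, and $m=2^n$ otherwise. There are $2^{n^{O(1)}}$ headers and exit lists, and $2^{m^{O(1)}}$ plans. So there are $2^{2^{m^{O(1)}}}$ pairs $(h,\Pi)$.

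Each $\Gamma_i(\Pi)$ has $2^{m^{O(1)}}$ subformulas. By Fact 2.1, we can test (b) and construct the bodies in time $2^{2^{m^{O(1)}}}$.

Condition (a) fails iff some model meets a certificate $(\nu,v,(\eta_e))\in Cert(\varphi)$ and violates, at some kept port, each plan of $\Pi$ with first component $\nu$. Enumerate these certificates, and all functions $f$ choosing a kept port for each such plan. Write $\theta_{u,e}$ for the probe of $u$ at $e$. By Lemma 3.3(1), condition (a) fails iff, for some choice, all the probes
$$\eta_e\wedge\bigwedge_{u:\,f(u)=e}\neg\theta_{u,e}$$
are $\nu$-satisfiable.

Even when $\varphi$ contains substitutions, $Cert(\varphi)$ is computable in time $2^{2^{O(n)}}$ and its probes have size $2^{O(n)}$. Thus this test also takes time $2^{2^{m^{O(1)}}}$. Writing out the patch, with its probes unshared, fits in the same bound. We have proved the following.

**Theorem 4.5.** *Uniform synthesis is in 3EXPTIME. For substitution-free goals and arbitrary LAMB preconditions, it is in 2EXPTIME. If a solution exists, one can be constructed within the respective time bound.*

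## 5 Lower Bounds

We force a patch to write a computation into its transitions. The unknown model then selects the tape position to be checked. Since the transitions cannot depend on this selection, they must be correct at every position.

### 5.1 Tilings in a Frame

A *tiling system* is a finite set of tiles with subsets $Start,End,Acc,T_0,T_1$ and binary relations $H,V$. A *row* of width $w$ is a word of $w$ tiles that ends in $End$ and has $H$-related consecutive tiles. A *$w$-tiling* is a finite tree of such rows in which:

- the root begins in $Start$;
- a row and each of its children are $V$-related in every column;
- each row begins in $Acc$, or has a child beginning in $T_0$ and a child beginning in $T_1$.

**Fact 5.1.** *Given a tiling system and $n\ge2$ in unary, the existence of a $w$-tiling is EXPTIME-hard for $w=n$, 2EXPTIME-hard for $w=2^n$, and 3EXPTIME-hard for $w=2^{2^n}$.*

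This is the usual tiling form of alternating space $w$ [4, 6]. A tile holds three adjacent tape cells, the two moves chosen from the configuration, and a bit saying which move of the parent produced it. The two moves coincide at existential configurations.

We first encode labels by transitions. Take nominals $\rho,yes,no$, and put
$$sink=yes\vee no,\qquad tag=\neg sink\wedge\mathsf{EX}\,sink,\qquad node=\neg sink\wedge\neg\mathsf{EX}\,sink,$$
$$\lambda_0=\mathsf{EX}\,yes,\qquad\lambda_{i+1}=\mathsf{EX}(tag\wedge\lambda_i).$$
Our *letters* are the tiles and the symbols $j_1,\dots,j_n,b,addr$. The $i$-th letter, for $i\ge1$, abbreviates $\lambda_i$. The *diagram* of a model is the graph of $node$-states reachable from $\rho$ through $node$-states, labelled by the letters true at them. It depends only on the frame.

Every finite rooted graph of out-degree at most two, in which vertices with two successors carry no letters, can be built as a diagram. Give each vertex with fewer than two successors an extra successor $g_1$, starting a chain $g_1,g_2,\dots$ with one state per letter. Besides its successor in the chain, $g_i$ points to $yes$ or $no$ according to whether the vertex carries the $i$-th letter. This is possible since $|D|\ge2$.

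Sets of tiles abbreviate disjunctions, and $H(t),V(t)$ are the sets of tiles to which $t$ is related. Let $cell$ be the disjunction of all tiles, $fork=\neg cell\wedge\neg addr$, and $stop=cell\vee fork$. Define
$$\Diamond_\eta\theta=\mathsf{EX}\,\mathsf E\big[(node\wedge\neg\eta)\,\mathsf U\,(node\wedge\eta\wedge\theta)\big],\qquad\Box_\eta\theta=\neg\Diamond_\eta\neg\theta,$$
$$All\,\theta=\neg\mathsf E[node\,\mathsf U\,(node\wedge\neg\theta)].$$
Thus $\Diamond_\eta\theta$ says that, on some path of the diagram, the next $\eta$-vertex satisfies $\theta$.

Given parameter formulas $\mathit{first},at,next,last$, let $\Theta$ be the conjunction of the following, over all tiles $t$:

1. $node\wedge\mathsf{AF}\neg node\wedge Start\wedge \mathit{first}\wedge All(\text{at most one tile holds})$;
2. $All\big(t\wedge at\wedge\neg last\to\Diamond_{stop}(H(t)\wedge next)\big)$;
3. $All\big(cell\wedge at\wedge last\to End\wedge\Diamond_{stop}\,fork\big)$;
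4. $All\big(cell\wedge \mathit{first}\wedge\neg Acc\to\Box_{fork}\bigwedge_{d=0,1}\Diamond_{stop}(T_d\wedge \mathit{first})\big)$;
5. $All\big(t\wedge at\to\Box_{fork}\,\Box_{fork\vee(cell\wedge at\wedge\neg V(t))}\,fork\big)$.

Let $U_0,\dots,U_{w-1}$ be sets of cells. The parameters *select column $x$* if:

- among cells, $\mathit{first}$ defines $U_0$, $at$ defines $U_x$, and, when $x<w-1$, $next$ defines $U_{x+1}$;
- $last$ has everywhere the truth value of "$x=w-1$".

To *draw* a tiling, first prune it so that rows beginning in $Acc$ are leaves and other rows have at most two children. Write each row as a path of cells, each possibly followed by $addr$-vertices. End the path in an unlabelled fork whose successors are the first cells of the children.

**Lemma 5.2.**

1. *In a drawing, with $U_x$ the cells of column $x$, the formula $\Theta$ holds at the root whenever the parameters select a column.*
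2. *Fix a diagram and sets $U_0,\dots,U_{w-1}$. Suppose that, for each $x<w$, $\Theta$ holds at the root with parameters selecting $x$. Then there is a $w$-tiling, none of whose branches has more rows than the diagram has vertices.*

*Proof.* Part (1) follows by inspecting the five conditions.

For (2), condition 1 makes the diagram acyclic and puts its root in $U_0$, with a tile in $Start$. Consider any cell $y_0\in U_0$. Condition 2, for $x=0,\dots,w-2$, gives a path through cells $y_x\in U_x$ with $H$-related tiles and no intervening fork. By condition 3, these tiles form a row and the path continues to a fork $f$.

If the tile of $y_0$ is not in $Acc$, condition 4 gives two next stops after $f$. They lie in $U_0$ and have tiles in $T_0$ and $T_1$. Repeat the construction from them. Each branch follows a path of the acyclic diagram, which gives termination and the size bound.

It remains to check $V$. Let $y_x$ have tile $t$, and let $y'_x\in U_x$ be the corresponding cell in a child row. The fork $f$ is a next fork after $y_x$, and the chosen path from $f$ to $y'_x$ meets no further fork. If the tile of $y'_x$ were outside $V(t)$, the first cell of $U_x$ on that path with a tile outside $V(t)$ would violate condition 5 for $x$. ∎

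### 5.2 Selecting the Column

The column will be a number *stored* at a fourth nominal $\alpha$. Digits are numbered from the least significant, and $\oplus$ is exclusive or. In each of the two encodings below, the sets $U_y$ depend only on the diagram. If $\alpha$ stores $x$, then the parameters select $x$.

**Width $2^n$, in HATL.** A state stores the number spelled by propositions $p_1,\dots,p_n$. Let $U_y$ consist of the cells whose letters $j_1,\dots,j_n$ spell $y$. Put
$$\mathit{first}=\bigwedge_l\neg j_l,\qquad at=\bigwedge_l(j_l\leftrightarrow@_\alpha p_l),\qquad last=@_\alpha\bigwedge_lp_l,$$
$$next=\bigwedge_l\Big(j_l\leftrightarrow@_\alpha\big(p_l\oplus\bigwedge_{l'<l}p_{l'}\big)\Big),\qquad copy=\bigwedge_l(p_l\leftrightarrow@_\alpha p_l).$$
In a drawing, each cell carries its column number.

**Width $2^{2^n}$, in SLAMB.** Now $p_1,\dots,p_n$ spell the *index* of a state. A state stores the number whose $i$-th digit is 1 iff $q$ holds at all states of index $i$ reachable from it.

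We keep an index in propositions $r_1,\dots,r_n$ at $\alpha$. Let $load(\xi)$ be the sequence $(r_1)_\alpha:=\xi_1;\dots;(r_n)_\alpha:=\xi_n$. Put
$$eq=\bigwedge_l(p_l\leftrightarrow@_\alpha r_l),\qquad lt=\bigvee_l\Big(\neg p_l\wedge@_\alpha r_l\wedge\bigwedge_{l'>l}(p_{l'}\leftrightarrow@_\alpha r_{l'})\Big),$$
$$dig=\mathsf{AG}(eq\to q),\qquad carry=\mathsf{AG}(lt\to q).$$
Suppose $i$ has been loaded. At a state storing $x$, the formula $dig$ gives digit $i$ of $x$, and $carry$ says that all lower digits are 1. So $dig\oplus carry$ gives digit $i$ of $x+1$.

The *block* of a cell consists of the vertices that follow it strictly before the next stop, on any path. The formula $Blk\,\theta=\Box_{stop\vee\neg\theta}\,stop$ says that $\theta$ holds throughout the block.

Let $U_y$ consist of the cells whose block agrees with $y$. This means that each vertex of the block carries $b$ iff $y$ has a 1 at the position spelled by its letters $j_l$. Put
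$$\mathit{first}=Blk\,\neg b,\qquad at=Blk\,[load(j)](b\leftrightarrow@_\alpha dig),\qquad last=@_\alpha\mathsf{AG}q,$$
$$next=Blk\,[load(j)]\big(b\leftrightarrow@_\alpha(dig\oplus carry)\big),\qquad copy=\mathsf{EF}\,\mathsf{AG}\,[load(p)](dig\leftrightarrow@_\alpha dig).$$
In a drawing, the block of a cell lists all $2^n$ digits of its column number. In an arbitrary diagram the sets $U_y$ may overlap, which Lemma 5.2(2) permits.

**Theorem 5.3.** *Uniform synthesis is 2EXPTIME-hard for HATL goals and 3EXPTIME-hard for SLAMB goals, already with precondition $\top$ and four nominals. Moreover, there are solvable goals of size $n^{O(1)}$ all of whose solutions create at least $2^{2^n}$ states (HATL), respectively $2^{2^{2^n}}$ states (SLAMB).*

*Proof.* Let $N=\{\alpha,\rho,yes,no\}$, and let $distinct$ be the conjunction of $\neg@_\beta\beta'$ over distinct $\beta,\beta'\in N$. In either encoding, take the polynomial-size goal
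$$\psi=@_\alpha\top\wedge\big(distinct\wedge\mathsf{AG}\iota\to copy\wedge@_\rho\Theta\big).$$
We show that $(\top,\psi)$ is solvable iff a $w$-tiling exists.

*From a solution to a tiling.* Let $\pi$ be a solution. For $x<w$, define a model $M^x$ as follows. In the first encoding, it is one state storing $x$. In the second, it is a cycle with one state per index, where $q$ marks the digits 1 of $x$, so that every state stores $x$. Give all the $M^x$ the same frame and current state, using names that occur in neither $\pi$ nor $\psi$.

The patch cannot change these states, and the states it creates are distinct. Hence $distinct\wedge\mathsf{AG}\iota$ holds after the patch, and so do $@_\alpha\top$, $copy$ and $@_\rho\Theta$. The formula $copy$ forces $\alpha$ to store $x$.

All the updated models have the same frame, and therefore the same diagram and sets $U_y$. Lemma 5.2(2) gives a tiling. Note that every vertex of this diagram was created by $\pi$.

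*From a tiling to a solution.* Apply $\mathsf{new}$ to the four public nominals. Build a drawing of the tiling from $\rho$ and private states, overwriting all transitions of $\rho$.

In the first encoding, finish with $(p_l)_\alpha:=p_l$ for all $l$.

In the second, let $y$ be the least number for which $\mathsf{EF}\,\mathsf{AG}(\text{stores }y)$ holds at the current state. It exists because all states of a bottom strongly connected component store the same number. Each digit of $y$ is defined by an ATL formula, by a finite case distinction. Build a cycle of $2^n$ states through $\alpha$, overwriting all transitions of $\alpha$, and give its states their indices. Set $q$ at index $i$ by substituting the formula for digit $i$ of $y$.

Consider any model after this patch. Certainly $@_\alpha\top$ holds. Suppose $distinct\wedge\mathsf{AG}\iota$ holds too. Then the four public states are different, and the states reachable from the current state are old interior states, which were never changed. So $\alpha$ stores the intended number and $copy$ holds. Lemma 5.2(1) gives $@_\rho\Theta$.

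*Size.* Use a fixed tiling system whose rows count in binary from $0$ to $2^w-1$. Its tiles hold a digit, an incoming carry, and flags for the first column, first row and last row. It has a $w$-tiling for every $w\ge2$, and every such tiling has a branch with at least $2^w$ rows. By Lemma 5.2(2), every solution creates at least $2^w$ states. ∎

Theorems 4.5 and 5.3 give the synthesis bounds in the table. The same tools determine the complexity of satisfiability.

**Theorem 5.4.** *Over finite CGMs, with $Agt$ and $Act$ fixed and $|Act|\ge2$, satisfiability is EXPTIME-complete for HATL, ALAMB and substitution-free LAMB. It is 2EXPTIME-complete for SLAMB and LAMB.*

*Proof.* For the upper bounds, compute $Cert(\chi)$ and test each certificate by Lemma 3.3(1) and Fact 2.1. This takes time $2^{m^{O(1)}}$.

For HATL, take $w=n$ and let $U_x$ be the cells carrying $j_{x+1}$. For each $x<n$, let $\Theta_x$ have parameters selecting $x$, given by the appropriate letters and truth constants. By Lemma 5.2, $\bigwedge_{x<n}@_\rho\Theta_x$ is satisfiable iff an $n$-tiling exists.

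For SLAMB, take $\Theta$ from the encoding of width $2^n$, and consider
$$@_\alpha\top\wedge\mathsf{AG}(\mathsf{EX}q\wedge\mathsf{EX}\neg q)\wedge\mathsf{AX}[(p_1)_\alpha:=q]\cdots\mathsf{AX}[(p_n)_\alpha:=q]\,@_\rho\Theta .$$
In any model of this formula, $\Theta$ holds on one frame for every number stored at $\alpha$, so a $2^n$-tiling exists. Conversely, add to a drawing two states that disagree on $q$ and each have both as successors. Name one of them $\alpha$. The formula holds there. ∎

## 6 Related Work

**Repair of a given system.** Bounded synthesis in LAMB [9] takes a model as input. So does the NP-complete bounded update problem for granting and revoking actions [10]. Model repair for CTL [3, 5] also starts from a given structure, possibly accessed through an abstraction. Here the model is universally quantified and the repair is unbounded.

**One update for many models.** Hales [11] constructs an action model that achieves a modal goal wherever it is achievable. Van Ditmarsch, van der Hoek, Kooi and Kuijer [7] do the same for arrow update models. Their updates act on all states at once. Example 2.4 shows that the analogous statement fails for LAMB, so that the existence of a uniform update becomes a decision problem.

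The closest formulation we know is that of Ahmetaj, Calvanese, Ortiz and Šimkus [1], who study planning for graph data from description-logic preconditions, including a conformant version. Their plans use a prescribed set of actions, and unbounded plan existence is undecidable. Our patches may use any LAMB updates, each of which changes a single state.

**Techniques.** Lemma 3.2 is a composition argument in the tradition of Feferman and Vaught [8]. Evaluating temporal formulas under assumptions about boundary states appears in modular model checking [13], and fixing the behaviour of named states appears in the EXPTIME procedure for the hybrid μ-calculus [16].

Corridor tilings with explicit addresses were used for hybrid branching-time logics by Weber [18] and by Kara, Weber, Lange and Schwentick [12]. Letting a hidden opponent choose the tape position to be checked goes back to Reif [15]. Our reduction needs the additional step of encoding the computation in the frame, because a patch can read the chosen position and adapt its valuations.

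## 7 Discussion & Conclusion

We have shown that, for fixed agents and actions and with fresh auxiliary names, it is decidable whether one LAMB patch repairs all finite models of a specification. Every solvable instance has a solution that reads the model, builds a fixed structure, and then writes a valuation on it. For each language in the table, uniform synthesis costs exactly one exponential more than satisfiability.

Substitutions in the goal account for a further exponential, although SLAMB and HATL are equally expressive [9]. In particular, Theorem 5.4 and the time hierarchy theorem rule out any polynomial-time translation from SLAMB to HATL.

Several questions remain open. We have not considered succinctly given sets of action profiles, or patches of minimum cost. It would also be interesting to allow arrows conditional on a formula. They would solve Example 2.4 and invalidate our reduction, so the complexity of uniform synthesis with such arrows needs a separate analysis.
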